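\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RH}{\mathcal{RH}_2}
\newcommand{\id}{\mathrm{id}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\pas}{\mathrm{pas}}
\newcommand{\vis}{\mathrm{vis}}

\title{Passive versus active control of undamped vibrational systems:\\ a sharp $\sqrt n$ law for the mixed $H_2$ cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

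\begin{document}
\maketitle

\begin{abstract}
We compare passive and active control of a vibrational system with $n$ degrees of freedom and no internal damping. The cost is the squared $p$--mixed $H_2$ norm, $0<p\le1$, with the energy as output and all modes included. For any attachment points from which the system is controllable, there is a passive reciprocal network of order at most $6n$ whose cost is at most $C\sqrt n$ times that of the best active linear feedback of the velocities at those points. Against an ideal controller, which acts at the same points with unlimited force and knows the excitation in advance, the factor is $C\sqrt{n+1/p}$. The constant $C$ is absolute, and examples show that both orders are sharp. For $p=1$, active velocity feedback is within an absolute constant of the ideal controller. For viscous dampers and $n\ge2$, no factor depending only on $n$ and $p$ exists.
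\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the vibrational system
\begin{equation}
\label{eq:main}
\left\{
\begin{aligned}
&M\ddot q+Kq=Fu+B_2w,\\
&q(0)=q_0,\quad \dot q(0)=\dot q_0,\\
&y=F^T\dot q,\qquad \hat u(s)=-Z(s)\hat y(s).
\end{aligned}
\right.
\end{equation}
The mass and stiffness matrices $M,K\in\mathbb R^{n\times n}$ are symmetric positive definite, $w$ is an external disturbance, and a hat denotes the Laplace transform. The matrix $F\in\mathbb R^{n\times r}$ has rank $r$ and describes where a device is attached. The device responds to the velocities $y$ with the forces $u$, and the real rational matrix $Z$ is its impedance.

Three kinds of device are in common use. A constant positive semidefinite $Z$ describes viscous dampers, with damping matrix $FZF^T$. A positive real $Z$ describes a passive device. If such a $Z$ is symmetric, it can be built from springs, dampers, inerters and levers \cite{AV,Smith}. A general $Z$ describes an active controller, which needs a power supply. A designer who chooses between them needs to know how much performance is lost by staying passive.

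Optimal viscous damping has been studied mostly for the total average energy; see \cite{Ves}, and \cite{TT,UGT} for recent work on damper positions. When all damping matrices are allowed, critical damping is optimal \cite{CNRV}. Naki\'c, Tomljanovi\'c and Truhar \cite{NTT} showed that the corresponding $H_2$ problem is ill posed. They introduced the $p$--mixed $H_2$ norm, which accounts for initial data as well as external forces. With the energy as output and all modes included, they proved that the minimum of its square over all damping matrices is
\begin{equation}
\label{eq:ntt}
\sqrt{2p(1+p)}\;\theta,\qquad \theta=\sum_{j=1}^n\omega_j^{-1},
\end{equation}
where $\omega_j$ are the undamped eigenfrequencies. The minimizer needs $r=n$ dampers.

For general passive devices the $H_2$ problem has no known closed form solution. Special weights make the LQG controller positive real \cite{LJ}, some network problems can be solved explicitly \cite{Pates}, and matrix inequalities give suboptimal designs \cite{GG}. The closest work is that of Scruggs \cite{Scruggs}. For a stable passive plant and output strictly passive controllers, he showed that the problem is convex and obtained convergent upper and lower bounds for its value. This allows passive and active control to be compared numerically for a given plant. Structural differences between the two are known for vehicle suspensions \cite{SW}. To our knowledge, no bound on the ratio of the optimal costs is known that holds for all undamped structures and all attachment points.

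Our main result is such a bound, and it is sharp. We keep the criterion behind \eqref{eq:ntt} and allow any $F$ for which \eqref{eq:main} is controllable. Let $J_p^{\vis}$, $J_p^{\pas}$ and $J_p^{\act}$ be the infimal squared norms for the three kinds of device. Let $J_p^{\id}$ be the infimum for an ideal controller, which may apply any force through $F$ and knows the excitation in advance. We prove that, for $n\ge1$ and $0<p\le1$,
\begin{equation}
\label{eq:law}
\sup_{M,K,F}\frac{J_p^{\pas}}{J_p^{\act}}\asymp\sqrt n,
\qquad
\sup_{M,K,F}\frac{J_p^{\pas}}{J_p^{\id}}\asymp\sqrt{n+\frac1p},
\end{equation}
where $\asymp$ means equality up to absolute constant factors. The upper bounds are achieved by a symmetric $Z$ of McMillan degree at most $6n$. They need no assumption on the spacing of the frequencies, the strength of the coupling or the number of attachment points.

We also prove that $J_1^{\act}\le651\,J_1^{\id}$. Thus, for the total average energy, it is passivity and not lack of information that causes the growth with $n$. In contrast, $J_p^{\vis}/J_p^{\pas}$ is unbounded already for $n=2$.

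Section~\ref{sec:norm} defines the costs and describes passive devices by spectral densities. Section~\ref{sec:ideal} treats the ideal controller and compares it with active feedback. Section~\ref{sec:passive} proves the upper bounds in \eqref{eq:law}, and the examples in Section~\ref{sec:examples} give the lower bounds.

\section{Mixed $H_2$ norm of a controlled vibrational system}
\label{sec:norm}

We begin with the linearization. Choose $\Phi$ with $\Phi^TM\Phi=I$ and $\Phi^TK\Phi=\Omega^2$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$, and put $x=(\Omega\Phi^{-1}q,\Phi^{-1}\dot q)$. Then $\|x\|^2$ is twice the energy, and for $w=0$
\[
\dot x=Ax+Gu,\quad y=G^Tx,\qquad
A=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\quad
G=\begin{bmatrix}0\\ \Phi^TF\end{bmatrix}.
\]
We assume throughout that $(A,G)$ is controllable. Otherwise some mode cannot be damped by any device.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\re N=(N+N^*)/2$ and $\im N=(N-N^*)/(2i)$. Integrals without limits are over $\omega\in\mathbb R$. For a matrix function on the imaginary axis, $\|R\|_2^2=\frac1{2\pi}\int\|R(i\omega)\|_F^2\dd\omega$. The class $\RH$ consists of the strictly proper real rational matrices whose poles lie in $\re s<0$.

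\begin{definition}
A real rational $r\times r$ matrix $Z$, proper or not, is \emph{admissible} if
\[
R_Z(s)=\bigl(sI-A+GZ(s)G^T\bigr)^{-1}
\]
exists and belongs to $\RH$. For $0<p\le1$ its \emph{cost} is
\[
J_p(Z)=\|R_ZW_p^{1/2}\|_2^2,\qquad W_p=\diag(pI,I).
\]
We denote by $J_p^{\act}$ the infimum of the cost over all admissible $Z$. The infimum over those which are positive real, that is, analytic with $\re Z(s)\ge0$ in $\re s>0$, is $J_p^{\pas}$. The infimum over those which are constant, symmetric and positive semidefinite is $J_p^{\vis}$.
\end{definition}

The vector $R_Z(s)b$ is the transform of the response to an impulse $b$ in the state equation, with the device initially at rest. For constant $Z$, the cost is exactly the squared $p$--mixed $H_2$ norm minimized in \cite[Theorem~4.2]{NTT}, where $\Phi^TB_2=I$. For $p=1$ it is a multiple of the total average energy.

Put $E_1=\diag(I,0)$, $E_2=\diag(0,I)$ and $\Sigma=E_1-E_2$, so that $\Sigma A\Sigma=-A=A^T$ and $\Sigma G=-G$. ``Block diagonal'' will mean commuting with $\Sigma$. Let $\Pi$ be the orthogonal projection onto $(\ran G)^\perp$, which is block diagonal. For real $\omega$ let
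\[
\Lambda=\Lambda(\omega)=i\omega I-A,\qquad \mathcal V_\omega=\ker\bigl(\Pi\Lambda(\omega)\bigr).
\]
The matrix $\Lambda$ is skew--Hermitian, and $\mathcal V_\omega$ consists of the harmonic motions that forces at the attachment points can sustain. We call a matrix function $\mu$ \emph{reversible} if
\[
\mu(-\omega)=\overline{\mu(\omega)}=\Sigma\mu(\omega)\Sigma .
\]
The integral of a reversible function is real and block diagonal.

We need two standard identities for $R\in\RH$. If $\re R(i\omega)\ge0$, closing the contour in the right half--plane gives the sum rule
\begin{equation}
\label{eq:sum}
\frac1\pi\int\re R(i\omega)\dd\omega=\re\lim_{s\to\infty}sR(s).
\end{equation}
If $R^T=\Sigma R\Sigma$ and $N=\diag(aI,bI)$ with $a,b$ real, then $NR$ and $NR^*$ are orthogonal in $L_2$ and both have norm $\|RN\|_2$. Hence
\begin{equation}
\label{eq:reim}
\sqrt2\,\|N\re R\|_2=\sqrt2\,\|N\im R\|_2=\|RN\|_2 .
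\end{equation}

By $\deg$ we mean the McMillan degree, counting poles at infinity. It is invariant under inversion, subadditive for sums and products, and additive for sums without common poles \cite{AV}.

The first proposition is a version of the affine description of closed loop maps in \cite{WMD}.

\begin{proposition}
\label{pro:affine}
For every admissible $Z$, the function $R=R_Z$ satisfies
\begin{equation}
\label{eq:affine}
\Pi(sI-A)R(s)=\Pi=R(s)(sI-A)\Pi .
\end{equation}
Conversely, if $R\in\RH$ satisfies \eqref{eq:affine} and $sR(s)\to I$ as $s\to\infty$, then $R=R_Z$ for a proper admissible $Z$, and $\deg Z=\deg R-2n$.
\end{proposition}

\begin{proof}
The first statement follows from $\Pi G=0$. For the converse, $R(s)=s^{-1}I+O(s^{-2})$, so $N=R^{-1}-sI+A$ is proper. By \eqref{eq:affine} we have $\Pi N=N\Pi=0$. Since $G$ has full column rank, $N=GZG^T$ with $Z$ proper. Finally, $\deg R=\deg R^{-1}=2n+\deg Z$.
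\end{proof}

The next proposition turns passive design into a moment problem. Problems of this type are familiar from the study of stationary state covariances \cite{Geo,HS}.

\begin{proposition}
\label{pro:density}
\textup{(a)} Let $Z$ be admissible and positive real, and put $\mu(\omega)=\re R_Z(i\omega)$ and $X=\frac1\pi\int\mu\dd\omega$. Then
\[
\mu(\omega)\ge0,\qquad \ran\mu(\omega)\subset\mathcal V_\omega,\qquad X\le I,\qquad \Pi X=\Pi .
\]
\textup{(b)} Let $\mu$ be a reversible rational matrix function without real poles such that
\[
\mu(\omega)\ge0,\qquad \ran\mu(\omega)\subset\mathcal V_\omega,\qquad \frac1\pi\int\mu\dd\omega=I.
\]
Then there is a proper, symmetric, positive real and admissible $Z$ with
\[
J_p(Z)=2\|W_p^{1/2}\mu\|_2^2,\qquad \deg Z=\tfrac12\deg\mu-2n .
\]
\end{proposition}

\begin{proof}
(a) Write $R=R_Z$. On the imaginary axis, away from the poles of $Z$, we have $\re R=RG(\re Z)G^TR^*$ and $\Pi\Lambda RG=0$. Together with continuity this gives the first two claims. Let $R_\infty=\lim sR(s)$. For $s>0$ we have $\re (R(s)^{-1})\ge sI$, so $\|R_\infty\|\le1$. By \eqref{eq:affine}, $\Pi R_\infty=R_\infty\Pi=\Pi$. The other two claims now follow from \eqref{eq:sum}.

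(b) For $\re s>0$ define
\[
R(s)=\frac1\pi\int\frac{\mu(\omega)}{s-i\omega}\dd\omega .
\]
By the residue theorem and reversibility, $R\in\RH$ and $R^T=\Sigma R\Sigma$. Moreover $sR(s)\to I$, and Poisson's formula gives $\re R(i\omega)=\mu(\omega)$. In particular $\deg\mu=2\deg R$. Since $sI-A=(s-i\omega)I+\Lambda$ and $\Pi\Lambda\mu=\mu\Lambda\Pi=0$, the relations \eqref{eq:affine} hold. Proposition~\ref{pro:affine} yields $Z$ and its degree. The symmetry of $Z$ follows from $R^T=\Sigma R\Sigma$, and the cost is given by \eqref{eq:reim}.

For $\re s>0$, the Cauchy--Schwarz inequality and the normalization of $\mu$ give
\[
R(s)R(s)^*\le\frac1\pi\int\frac{\mu(\omega)}{|s-i\omega|^2}\dd\omega=\frac{\re R(s)}{\re s}.
\]
The integral is positive definite, so $R(s)$ is invertible and $\re (R(s)^{-1})\ge(\re s)I$. Therefore $Z$ is positive real.
\end{proof}

Measuring only velocities already imposes a lower bound on the cost.

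\begin{proposition}
\label{pro:lower}
With $\theta$ as in \eqref{eq:ntt}, we have $J_p^{\act}\ge\sqrt p\,\theta$.
\end{proposition}

\begin{proof}
Let $R_{kl}$ be the $n\times n$ blocks of $R_Z$. From \eqref{eq:affine},
\[
sR_{11}-I=\Omega R_{21},\qquad sR_{12}=\Omega R_{22},\qquad sR_{21}=-R_{22}\Omega .
\]
Hence $R_{12}$ and $-R_{21}$ have the same diagonal. Let $\phi_j$ and $\psi_j$ be the inverse Laplace transforms of the $j$th diagonal entries of $R_{11}$ and $R_{12}$. Then $\phi_j(0)=1$ and $\dot\phi_j=-\omega_j\psi_j$, so
\[
\int_0^\infty(p\phi_j^2+\psi_j^2)\dd t\ge2\sqrt p\int_0^\infty\phi_j\psi_j\dd t=\frac{\sqrt p}{\omega_j}.
\]
The sum of the left hand sides is at most $J_p(Z)$.
\end{proof}

\begin{remark}
By \eqref{eq:ntt}, the optimal modal damping of \cite{NTT} is within a factor $2$ of every active velocity feedback. The gap in the first relation of \eqref{eq:law} is therefore a feature of the case $r<n$.
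\end{remark}

\section{Mixed $H_2$ norm of an ideally controlled system}
\label{sec:ideal}

We now construct a benchmark that no controller acting through $F$ can beat. Define positive semidefinite matrices $T(\omega)$ and $P$ by
\[
b^*T(\omega)b=\min\{\|x\|^2:\Lambda(\omega)x-b\in\ran G\},\qquad P=\frac1{2\pi}\int T(\omega)\dd\omega .
\]
The constraint is feasible by the Hautus test. For $\rho>0$ put
\[
V=\rho^{-1}GG^T,\qquad T_\rho=(\Lambda\Lambda^*+V)^{-1},\qquad P_\rho=\frac1{2\pi}\int T_\rho\dd\omega .
\]
The least squares formula gives $b^*T_\rho b=\min\{\|x\|^2+\rho\|u\|^2:\Lambda x-Gu=b\}$. As $\rho\downarrow0$, therefore, $T_\rho\downarrow T$ and $P_\rho\downarrow P$. Since $T_\rho$ is reversible, $P=\diag(P_{11},P_{22})$ is real. Also $\ker T(\omega)=\ran G$, so $P=P\Pi$ and $P_{11}>0$.

By Plancherel's theorem, $b^TPb$ is the infimum of $\int_{\mathbb R}\|x(t)\|^2\dd t$ over all solutions of
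\[
\dot x=Ax+Gu+b\,\delta(t)
\]
on the whole time axis. The force is not penalized, may depend on $b$ in any way, and may start before the impulse. We define the \emph{ideal cost} as
\[
J_p^{\id}=\Tr(W_pP)=p\Tr P_{11}+\Tr P_{22}.
\]
By \eqref{eq:affine}, $x=R_Z(i\omega)b$ is feasible in the definition of $T(\omega)$. Hence
\[
0<J_p^{\id}\le J_p^{\act}\le J_p^{\pas}\le J_p^{\vis}.
\]

By controllability, the Riccati equation
\begin{equation}
\label{eq:riccati}
A^TY+YA-YVY+I=0
\end{equation}
has a solution $Y>0$ for which $A-VY$ is stable \cite{ZD}. Part (a) below is the key to the main theorem: it bounds $T$ at every frequency in terms of its own integral.

\begin{proposition}
\label{pro:ideal}
The following inequalities hold.
\begin{enumerate}
\item[\textup{(a)}] $T(\omega)\le4P^2$ for all real $\omega$.
\item[\textup{(b)}] $\Tr Y\le3\Tr P_\rho$.
\item[\textup{(c)}] $\Tr P_{11}\le2\Tr P_{22}+\pi\theta$.
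\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\Gamma=Y^{-1}$ and $\Gamma'=\Sigma\Gamma\Sigma$. Equation \eqref{eq:riccati} gives
\begin{equation}
\label{eq:gamma}
\Gamma^2+A\Gamma-\Gamma A=V=\Gamma'^2-A\Gamma'+\Gamma'A,
\end{equation}
and therefore
\begin{equation}
\label{eq:factor}
T_\rho^{-1}=(\Gamma+\Lambda)^*(\Gamma+\Lambda)=(\Gamma'-\Lambda)^*(\Gamma'-\Lambda).
\end{equation}
The matrix $A-\Gamma$ is stable. By the first factorization, $P_\rho$ is the unique solution of
\begin{equation}
\label{eq:lyap}
(A-\Gamma)P_\rho+P_\rho(A-\Gamma)^T=-I .
\end{equation}
Let $N=\Gamma+\Gamma'$. From \eqref{eq:gamma} we get $AN-NA=\Gamma'^2-\Gamma^2$, hence $N(A-\Gamma)+(A-\Gamma)^TN=-N^2$. Comparison with \eqref{eq:lyap} shows that $P_\rho=N^{-1}$. (This identity is dual to the two--filter smoothing formula \cite{FP}.) By \eqref{eq:factor}, for every vector $z$,
\[
\|Nz\|\le\|(\Gamma+\Lambda)z\|+\|(\Gamma'-\Lambda)z\|=2\,(z^*T_\rho^{-1}z)^{1/2}.
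\]
Thus $N^2\le4T_\rho^{-1}$, which is equivalent to $T_\rho\le4P_\rho^2$. Now let $\rho\downarrow0$.

(b) Equation \eqref{eq:riccati} can be written as $(A-\Gamma)^TY+Y(A-\Gamma)=YVY-3I$. Multiply by $P_\rho$, take the trace and use \eqref{eq:lyap}. This gives $\Tr Y=3\Tr P_\rho-\Tr(P_\rho YVY)\le3\Tr P_\rho$.

(c) Let $e_j$ be the canonical vectors and $t_j=\pi/(2\omega_j)$, $j\le n$. Then $\mathrm e^{At_j}e_j=-e_{n+j}$. If $x$ is a response to the impulse $e_{n+j}$, then
\[
\mathbf 1_{[0,t_j]}(t)\,\mathrm e^{At}e_j-x(t-t_j)
\]
is a response to the impulse $e_j$. Hence $e_j^TPe_j\le2t_j+2e_{n+j}^TPe_{n+j}$, and we sum over $j$.
\end{proof}

Both of our constructions start from an auxiliary system in which every component of the state is damped directly. Its cost is easy to estimate.

\begin{lemma}
\label{lem:full}
Let $S$ be real and skew--symmetric with $\Sigma S\Sigma=-S$, and let $D=\diag(D_1,D_2)$ be real and positive definite. Then $S-D$ is stable and
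\[
\|(sI-S+D)^{-1}E_k\|_2^2\le\Tr D_k^{-1},\qquad k=1,2 .
\]
\end{lemma}

\begin{proof}
The matrix $N=S-D$ is stable because $\re N<0$. The left hand side equals $\Tr X$, where $NX+XN^T=-E_k$. Multiplying this equation by $X$ and taking the trace gives $2\Tr(XDX)=\Tr(E_kX)$. The Cauchy--Schwarz inequality gives $(\Tr E_kX)^2\le\Tr D_k^{-1}\,\Tr(XDX)$. Hence $\Tr(E_kX)\le\frac12\Tr D_k^{-1}$.

Next, $N^T\Sigma=\Sigma N$ and $2E_k-I=\pm\Sigma$. Using $X=\int_0^\infty\mathrm e^{Nt}E_k\mathrm e^{N^Tt}\dd t$, we obtain
\[
\Tr\bigl((2E_k-I)X\bigr)=\int_0^\infty\Tr\bigl(E_k\mathrm e^{2Nt}\bigr)\dd t=\tfrac12\Tr\bigl(E_k(D-S)^{-1}\bigr)\ge0 .
\]
Thus $\Tr X\le2\Tr(E_kX)\le\Tr D_k^{-1}$.
\end{proof}

For $p=1$, knowledge of the full state and of the future is worth only a constant factor.

\begin{theorem}
\label{thm:active}
If $(A,G)$ is controllable, there is a proper admissible $Z$ with $J_1(Z)\le651\,J_1^{\id}$.
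\end{theorem}

\begin{proof}
Put $A_c=A-VY$, $R_c=(sI-A_c)^{-1}$ and $R_o=\Sigma R_c^T\Sigma$. Both functions belong to $\RH$, and
\begin{equation}
\label{eq:onesided}
\Pi(sI-A)R_c=\Pi=R_o(sI-A)\Pi .
\end{equation}
By \eqref{eq:riccati}, $A_c^TY+YA_c\le-I$, so $\|R_o\|_2^2=\|R_c\|_2^2\le\Tr Y$. If $x=R_c(i\omega)Y^{-1}z$, the same inequality gives
\[
\|x\|^2\le2\re\bigl(x^*Y(i\omega I-A_c)x\bigr)=2\re(x^*z).
\]
Hence $\|R_c(i\omega)Y^{-1}\|\le2$.

Let $D=(Y^2+\Sigma Y^2\Sigma)^{-1/2}$. This matrix is block diagonal and $\|YD\|\le1$. On the imaginary axis we therefore have $\|DR_o\|=\|R_cD\|\le2$. Moreover, $\Tr D^{-1}$ is the nuclear norm of $[\,Y\ \ \Sigma Y\Sigma\,]$, which is at most $2\Tr Y$. Define
\[
R=(I+R_cD)(sI-A+D)^{-1}(I+DR_o)-R_cDR_o .
\]
Then $R\in\RH$ and $sR(s)\to I$. By \eqref{eq:onesided}, $\Pi(sI-A)(I+R_cD)=\Pi(sI-A+D)$, so
\[
\Pi(sI-A)R=\Pi(I+DR_o)-\Pi DR_o=\Pi .
\]
In the same way $R(sI-A)\Pi=\Pi$. By Proposition~\ref{pro:affine}, $R=R_Z$ for a proper admissible $Z$. Lemma~\ref{lem:full} and Proposition~\ref{pro:ideal}(b) give
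\[
J_1(Z)\le\bigl(9\sqrt{2\Tr Y}+2\sqrt{\Tr Y}\bigr)^2\le3(9\sqrt2+2)^2\Tr P_\rho .
\]
The last constant is less than $651$, so it suffices to take $\rho$ small.
\end{proof}

\section{Passive control of vibrational systems}
\label{sec:passive}

To find a good passive device, we need a density $\mu$ with small $L_2$ norm that satisfies the conditions of Proposition~\ref{pro:density}(b). We start from the density of an auxiliary system whose damping is a small multiple of a regularized inverse of $P$, and project it onto $\mathcal V_\omega$. The projection preserves positivity but changes the integral. Proposition~\ref{pro:ideal}(a) shows that the change is small, and a fixed point argument removes it.

\begin{theorem}
\label{thm:passive}
Let $M$ and $K$ be symmetric positive definite of order $n$, let $(A,G)$ be controllable, and let $0<p\le1$. There is a proper, symmetric, positive real and admissible $Z$ with $\deg Z\le6n$ such that
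\begin{align}
J_p(Z)&\le2700\bigl(\sqrt n\,J_p^{\id}+\sqrt p\,\theta\bigr)\le5400\sqrt n\;J_p^{\act},\label{eq:up1}\\
J_p(Z)&\le1800\sqrt{n+1/p}\;J_p^{\id}.\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the projection.}
Let $Q=Q(\omega)$ be the orthogonal projection onto $\mathcal V_\omega$. It is reversible, because $\mathcal V_{-\omega}=\overline{\mathcal V_\omega}=\Sigma\mathcal V_\omega$. Let the columns of $U$ be a real orthonormal basis of $\ran\Pi$. By controllability, $L=U^T\Lambda(\omega)$ has full row rank for all real $\omega$. Hence $Q=I-L^*(LL^*)^{-1}L$ is the upper left block of the inverse of
\[
\begin{bmatrix}I&L^*\\L&0\end{bmatrix}.
\]
This matrix is affine in $\omega$, with leading coefficient of rank at most $4n$. So $Q$ is rational, has no real poles, and $\deg Q\le4n$.

By the definition of $T$, the squared distance from a vector $\xi$ to $\mathcal V_\omega$ is $(\Lambda\xi)^*T(\Lambda\xi)$. Proposition~\ref{pro:ideal}(a) therefore gives, for every matrix $N$ with $2n$ rows,
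\begin{equation}
\label{eq:dist}
\|(I-Q)N\|_F\le2\|P\Lambda N\|_F .
\end{equation}

\emph{Step 2: the auxiliary densities.}
Fix $\eta>0$ and put, for $k=1,2$,
\[
\varepsilon_2=\frac1{32\sqrt n},\qquad
\varepsilon_1=\min\Bigl\{\varepsilon_2,\frac{\sqrt p}5\Bigr\},\qquad
D_k=\varepsilon_k(P_{kk}+\eta I)^{-1},\qquad
\tau_k=\Tr(P_{kk}+\eta I).
\]
Let $D=\diag(D_1,D_2)$. Then $\|P_{kk}D_k\|\le\varepsilon_k$ and $\Tr D_k^{-1}=\tau_k/\varepsilon_k$.

Let $\mathcal L$ be the linear space of real symmetric block diagonal matrices $X$ with $\Pi(AX-XA)\Pi=0$. It contains $I$. The set
\[
\mathcal K=\{X\in\mathcal L:\|X-I\|\le\tfrac12\}
\]
is compact and convex. For $X\in\mathcal K$ put
\[
S=\Pi AX+XA\Pi-\Pi AX\Pi .
\]
From $X\in\mathcal L$ we obtain $S^T=-S$, $\Sigma S\Sigma=-S$ and $\Pi S=\Pi AX$. For $\lambda=1,2$ define
\[
\Psi_\lambda(s)=X(sX-S+\lambda D)^{-1}X=X^{1/2}\bigl(sI-\widetilde S+\lambda\widetilde D\bigr)^{-1}X^{1/2},
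\]
where $\widetilde S=X^{-1/2}SX^{-1/2}$ and $\widetilde D=X^{-1/2}DX^{-1/2}$. Then $\Psi_\lambda\in\RH$, $\Psi_\lambda^T=\Sigma\Psi_\lambda\Sigma$, $\re\Psi_\lambda(i\omega)\ge0$ and $s\Psi_\lambda(s)\to X$. Lemma~\ref{lem:full} and $\|X\|\le\frac32$ give
\begin{equation}
\label{eq:psi}
\|\Psi_\lambda E_k\|_2^2\le\frac{27}{8\lambda}\,\frac{\tau_k}{\varepsilon_k}.
\end{equation}

Consider the Hermitian matrix $H=D^{-1/2}(\omega X+iS)D^{-1/2}$. For a scalar function $g$ write
\[
\nu_g(\omega)=XD^{-1/2}g(H)D^{-1/2}X .
\]
The choice $g(t)=(\lambda+it)^{-1}$ gives $\nu_g(\omega)=\Psi_\lambda(i\omega)$. Our density is $\nu=\nu_f$, where
\[
f(t)=\frac6{(1+t^2)(4+t^2)}=\frac2{1+t^2}-\frac2{4+t^2}.
\]
This function is chosen because it is positive and has a finite second moment. Partial fractions give, on the imaginary axis,
\begin{equation}
\label{eq:three}
\nu=\re(2\Psi_1-\Psi_2),\qquad
\nu_{tf}=2\im(\Psi_2-\Psi_1),\qquad
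\nu_{t^2f}=\re(4\Psi_2-2\Psi_1).
\end{equation}
In particular $\nu$ is rational, has no real poles, and $\deg\nu\le8n$. It is positive definite. It is reversible, because $f$ is even and $\overline{H(\omega)}=\Sigma H(\omega)\Sigma=-H(-\omega)$. By \eqref{eq:sum},
\begin{equation}
\label{eq:moments}
\frac1\pi\int\nu\dd\omega=X,\qquad \frac1\pi\int\nu_{t^2f}\dd\omega=2X .
\end{equation}
Since $P=P\Pi$, we have $P\Lambda X=P(i\omega X-S)=iPD^{1/2}HD^{1/2}$. Consequently
\begin{equation}
\label{eq:defect}
P\Lambda\nu=i\,PDX^{-1}\nu_{tf},\qquad
P\Lambda\nu\Lambda^*P=PDX^{-1}\nu_{t^2f}X^{-1}DP .
\end{equation}

\emph{Step 3: the fixed point.}
Put $\mu=Q\nu Q$ and $\widehat X=\frac1\pi\int\mu\dd\omega$. The function $\mu$ is positive semidefinite and reversible, and $\Pi\Lambda\mu=\mu\Lambda\Pi=0$. Thus
\[
\Pi(A\mu-\mu A)\Pi=\Pi(\mu\Lambda-\Lambda\mu)\Pi=0,
\]
and so $\widehat X\in\mathcal L$. By \eqref{eq:dist}, \eqref{eq:moments}, \eqref{eq:defect} and $\|X^{-1}\|\le2$,
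\begin{equation}
\label{eq:beta}
\beta^2:=\frac1\pi\int\|(I-Q)\nu^{1/2}\|_F^2\dd\omega
\le8\Tr(PDX^{-1}DP)\le16n(\varepsilon_1^2+\varepsilon_2^2)\le\frac1{32}.
\end{equation}
For a unit vector $z$, the numbers $(z^*\widehat Xz)^{1/2}$ and $(z^*Xz)^{1/2}$ are the norms of $\nu^{1/2}Qz$ and $\nu^{1/2}z$ in $L_2(\mathrm d\omega/\pi)$. They differ by at most $\beta$. Hence
\[
\|\widehat X-X\|\le\beta\bigl(2\sqrt{3/2}+\beta\bigr)<\tfrac12 ,
\]
so $X\mapsto I+X-\widehat X$ maps $\mathcal K$ into itself.

The smallest singular value of $H$ is at least $(|\omega|/2-\|S\|)/\|D\|$. Therefore $(1+\omega^2)\|\nu(\omega)\|$ is bounded uniformly in $\omega\in\mathbb R$ and $X\in\mathcal K$, and the map is continuous by dominated convergence. By Brouwer's theorem it has a fixed point $X$, and at this point $\widehat X=I$.

Fix this $X$. Then $\mu$ satisfies the hypotheses of Proposition~\ref{pro:density}(b), and $\deg\mu\le4n+8n+4n$. We obtain a proper, symmetric, positive real and admissible $Z$ with $\deg Z\le6n$.

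\emph{Step 4: the cost.}
Since $\|W_p\|\le1$ and $\|Q\|\le1$,
\[
J_p(Z)^{1/2}=\sqrt2\,\|W_p^{1/2}Q\nu Q\|_2\le\sqrt2\,\|W_p^{1/2}\nu\|_2+\sqrt2\,\|(I-Q)\nu\|_2 .
\]
The matrix $PDX^{-1}$ is block diagonal, with blocks of norm at most $2\varepsilon_1$ and $2\varepsilon_2$. Put $\Delta=\diag(\varepsilon_1I,\varepsilon_2I)$. Then \eqref{eq:dist}, \eqref{eq:three} and \eqref{eq:defect} give $\|(I-Q)\nu\|_2\le8\|\Delta\im(\Psi_2-\Psi_1)\|_2$. By \eqref{eq:reim} and \eqref{eq:three},
\[
J_p(Z)^{1/2}\le2\|\Psi_1W_p^{1/2}\|_2+\|\Psi_2W_p^{1/2}\|_2+8\bigl(\|\Psi_1\Delta\|_2+\|\Psi_2\Delta\|_2\bigr).
\]
We insert \eqref{eq:psi} and use $(a+b)^2\le2a^2+2b^2$. Since $p/\varepsilon_1\le32\sqrt n\,p+5\sqrt p$, this gives
\begin{align*}
J_p(Z)&\le50\Bigl(\frac{p\tau_1}{\varepsilon_1}+\frac{\tau_2}{\varepsilon_2}\Bigr)+1260(\varepsilon_1\tau_1+\varepsilon_2\tau_2)\\
&\le1640\sqrt n\,(p\tau_1+\tau_2)+502\sqrt p\,\tau_1 .
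\end{align*}
As $\Tr P_{11}>0$, we can choose $\eta$ so small that
\begin{equation}
\label{eq:master}
J_p(Z)\le1650\sqrt n\,J_p^{\id}+510\sqrt p\,\Tr P_{11}.
\end{equation}
By Proposition~\ref{pro:ideal}(c), $\sqrt p\,\Tr P_{11}\le2J_p^{\id}+\pi\sqrt p\,\theta$. This gives the first inequality in \eqref{eq:up1}. The second follows from $J_p^{\id}\le J_p^{\act}$ and Proposition~\ref{pro:lower}. Finally, $\sqrt p\,\Tr P_{11}\le J_p^{\id}/\sqrt p$, so \eqref{eq:master} and the Cauchy--Schwarz inequality give \eqref{eq:up2}.
\end{proof}

\begin{remark}
The two terms in \eqref{eq:up1} have separate meanings. Up to a factor $2$, the term $\sqrt p\,\theta$ is the optimum \eqref{eq:ntt}, which is paid even when every mass carries a damper. All dependence on the positions is in $J_p^{\id}$, whose evaluation involves no optimization over devices. The factor $\sqrt n$ comes only from the requirement \eqref{eq:beta}. We have not tried to optimize the numerical constants.
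\end{remark}

\begin{remark}
The general mixed norm of \cite{NTT} has the form $\|CR_ZW^{1/2}\|_2$, where $C$ is the output matrix and $W$ combines the covariances of the initial data and of the external force. Suppose that $C^TC$ and $W$ are positive definite, with condition numbers $\kappa_C$ and $\kappa_W$. Bounding both by multiples of $I$ shows that the network constructed for $p=1$ is within a factor $1800\,\kappa_C\kappa_W\sqrt{n+1}$ of every admissible device in the square of this norm. Singular weights and internal damping are not covered by this argument.
\end{remark}

\section{Examples}
\label{sec:examples}

Two examples show that neither order in Theorem~\ref{thm:passive} can be improved. The first uses a single attachment point, whose sum rule has to be shared among many modes. A trade--off of this kind is known in the design of multimodal piezoelectric absorbers \cite{RDK,RDLK}. Here we need it as a bound on the cost of every passive device.

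\begin{example}
\label{ex:hub}
Let $n=m+1\ge2$, and fix $1\le\alpha_1<\dots<\alpha_m\le2$. We number the coordinates from $0$ to $m$ and take
\[
M=I,\qquad
K=\begin{bmatrix}
9&-\gamma&\cdots&-\gamma\\
-\gamma&\alpha_1^2&&\\
\vdots&&\ddots&\\
-\gamma&&&\alpha_m^2
\end{bmatrix},\qquad F=e_0 .
\]
This is a central mass joined by weak springs to $m$ grounded oscillators, with the device attached to the central mass. Throughout, $\gamma>0$ is sufficiently small in terms of $m$ and the $\alpha_j$. Then $K>0$, and $\theta$ stays bounded as $\gamma\to0$. No eigenvector of $K$ is orthogonal to $e_0$, so the system is controllable. We claim that, for all $0<p\le1$,
\begin{equation}
\label{eq:hub}
J_p^{\act}\le651\cdot31\,\frac m\gamma,\qquad
J_p^{\pas}\ge\frac\pi{64}\,\frac{m^{3/2}}\gamma,\qquad
J_p^{\vis}\ge\frac1{500\,\gamma^2}.
\end{equation}
We use the state $(K^{1/2}q,\dot q)$. It differs from the modal state by a block diagonal orthogonal transformation, which changes none of the costs. Put $b_j=(0,e_j)$ and $h_j=b_j^TR_Zb_j$.

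\emph{Active devices.}
We have $Pb_0=0$. For $j\ge1$, the vector $x=(K^{1/2}q,i\omega q)$ is feasible in the definition of $b_j^TT(\omega)b_j$ whenever
\[
(\alpha_l^2-\omega^2)q_l-\gamma q_0=\delta_{lj},\qquad l=1,\dots,m,
\]
where $q_0,\dots,q_m$ now denote the components of $q$. If $\bigl||\omega|-\alpha_j\bigr|>\gamma$, take $q=e_j/(\alpha_j^2-\omega^2)$. Then $\|x\|^2\le(|\omega|-\alpha_j)^{-2}$, and the integral over this region is at most $4/\gamma$. On the remaining set, of measure $4\gamma$, take $q_0=-1/\gamma$, $q_j=0$, and $q_l=-1/(\alpha_l^2-\omega^2)$ for the other $l$. There $\|x\|^2=(9+\omega^2+o(1))\gamma^{-2}\le14\gamma^{-2}$. Thus
\[
b_j^TPb_j\le\frac{60}{2\pi\gamma}<\frac{10}\gamma .
\]
By Proposition~\ref{pro:ideal}(c), $J_1^{\id}\le3\Tr P_{22}+\pi\theta\le31m/\gamma$. Since $J_p(Z)\le J_1(Z)$, Theorem~\ref{thm:active} gives the first bound in \eqref{eq:hub}.

\emph{Passive devices.}
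Let $Z$ be admissible and positive real, and put $\mu_j(\omega)=\re h_j(i\omega)$. The velocity part $v$ of any vector in $\mathcal V_\omega$ satisfies $(\alpha_j^2-\omega^2)v_j=\gamma v_0$ for $j\ge1$. By Proposition~\ref{pro:density}(a), the functions $\mu_j$ are nonnegative, and for $j\ge1$
\[
(\alpha_j^2-\omega^2)^2\mu_j=\gamma^2\mu_0,\qquad
\int\mu_j\dd\omega=\pi,\qquad
\int\mu_0\dd\omega\le\pi .
\]
Let $a=2\gamma/\sqrt m$ and $I_j=\{\omega:\bigl||\omega|-\alpha_j\bigr|\le a\}$. Let $d$ be half the smallest gap between the $\alpha_j$, with $d=1$ if $m=1$. For each $\omega$, at most one $j$ has $\bigl||\omega|-\alpha_j\bigr|<d$. Also $|\alpha_j^2-\omega^2|\ge\bigl||\omega|-\alpha_j\bigr|$. For $\gamma\le d/2$ it follows that
\[
\sum_{j=1}^m\int_{\mathbb R\setminus I_j}\mu_j\dd\omega
\le\gamma^2\Bigl(\frac1{a^2}+\frac m{d^2}\Bigr)\int\mu_0\dd\omega\le\frac{\pi m}2 .
\]
Hence $\sum_j\int_{I_j}\mu_j\dd\omega\ge\pi m/2$. The measures of the sets $I_j$ add up to $4am$, so the Cauchy--Schwarz inequality gives
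\[
J_p(Z)\ge\sum_{j=1}^m\|h_j\|_2^2\ge\frac1{2\pi}\sum_{j=1}^m\int_{I_j}\mu_j^2\dd\omega
\ge\frac1{2\pi}\,\frac{(\pi m/2)^2}{4am}=\frac\pi{64}\,\frac{m^{3/2}}\gamma .
\]

\emph{Viscous dampers.}
Let $Z$ be an admissible real constant. Taking Schur complements, we find
\[
h_1(i\omega)=\frac{i\omega}{\alpha_1^2-\omega^2-\gamma^2/\chi(\omega)},\qquad
\chi(\omega)=9-\omega^2+i\omega Z-\sum_{l=2}^m\frac{\gamma^2}{\alpha_l^2-\omega^2}.
\]
For $|\omega-\alpha_1|\le\gamma^2$ we have $\omega\ge\frac12$, $|\alpha_1^2-\omega^2|\le5\gamma^2$ and $\re\chi\ge1$, whatever the value of $Z$. So $|h_1(i\omega)|\ge1/(12\gamma^2)$ on this interval, and $J_p(Z)\ge1/(144\pi\gamma^2)$. This completes the proof of \eqref{eq:hub}.
\end{example}

\begin{example}
\label{ex:full}
Let $M$ and $K$ be any positive definite matrices of order $n$, and let $F=I$. Then $P_{22}=0$, so Proposition~\ref{pro:ideal}(c) gives $J_p^{\id}\le\pi p\,\theta$. By Proposition~\ref{pro:lower},
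\[
\frac{J_p^{\pas}}{J_p^{\id}}\ge\frac{J_p^{\act}}{J_p^{\id}}\ge\frac1{\pi\sqrt p}.
\]
\end{example}

We can now prove \eqref{eq:law}.

\begin{theorem}
\label{thm:sharp}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0<p\le1$,
\[
c\sqrt n\le\sup\frac{J_p^{\pas}}{J_p^{\act}}\le C\sqrt n,\qquad
c\sqrt{n+\frac1p}\le\sup\frac{J_p^{\pas}}{J_p^{\id}}\le C\sqrt{n+\frac1p}.
\]
The suprema are over all controllable systems \eqref{eq:main} with $n$ degrees of freedom. For $n\ge2$, the corresponding supremum of $J_p^{\vis}/J_p^{\pas}$ is infinite.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:passive}. The first lower bound follows from \eqref{eq:hub} when $n\ge2$, and from $J_p^{\pas}\ge J_p^{\act}$ when $n=1$. The second supremum is at least as large as the first, and by Example~\ref{ex:full} it is at least $1/(\pi\sqrt p)$. This gives the second lower bound.

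In Example~\ref{ex:hub}, Theorem~\ref{thm:passive} and \eqref{eq:hub} give $J_p^{\pas}=O(\gamma^{-1})$ for fixed $n$, while $J_p^{\vis}\ge\gamma^{-2}/500$. Letting $\gamma\to0$ proves the last statement.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV}
B.~D.~O. Anderson and S.~Vongpanitlerd.
\emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}.
Prentice--Hall, 1973.

\bibitem{CNRV}
S.~J. Cox, I.~Naki\'c, A.~Rittmann, and K.~Veseli\'c.
Lyapunov optimization of a damped system.
\emph{Systems Control Lett.}, 53:187--194, 2004.

\bibitem{FP}
D.~C. Fraser and J.~E. Potter.
The optimum linear smoother as a combination of two optimum linear filters.
\emph{IEEE Trans. Automat. Control}, 14:387--390, 1969.

\bibitem{Geo}
T.~T. Georgiou.
The structure of state covariances and its relation to the power spectrum of the input.
\emph{IEEE Trans. Automat. Control}, 47:1056--1066, 2002.

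\bibitem{GG}
J.~C. Geromel and P.~B. Gapski.
Synthesis of positive real $H_2$ controllers.
\emph{IEEE Trans. Automat. Control}, 42:988--992, 1997.

\bibitem{HS}
A.~Hotz and R.~E. Skelton.
Covariance control theory.
\emph{Internat. J. Control}, 46:13--32, 1987.

\bibitem{LJ}
R.~Lozano-Leal and S.~M. Joshi.
On the design of dissipative LQG-type controllers.
In \emph{Proc. 27th IEEE Conference on Decision and Control}, 1988.

\bibitem{NTT}
I.~Naki\'c, Z.~Tomljanovi\'c, and N.~Truhar.
Mixed control of vibrational systems.
arXiv:1906.00503, 2019.

\bibitem{Pates}
R.~Pates.
Passive and reciprocal networks: From simple models to simple optimal controllers.
arXiv:2201.12228, 2022.

\bibitem{RDK}
G.~Raze, J.~Dietrich, and G.~Kerschen.
Passive control of multiple structural resonances with piezoelectric vibration absorbers.
\emph{J. Sound Vib.}, 515, 2021.

\bibitem{RDLK}
G.~Raze, J.~Dietrich, B.~Lossouarn, and G.~Kerschen.
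Modal-based synthesis of passive electrical networks for multimodal piezoelectric damping.
arXiv:2011.13321, 2020.

\bibitem{Scruggs}
J.~T. Scruggs.
Optimal $\mathbb H_2$ control with passivity-constrained feedback: Convex approach.
arXiv:2505.10811, 2025.

\bibitem{Smith}
M.~C. Smith.
Synthesis of mechanical networks: The inerter.
\emph{IEEE Trans. Automat. Control}, 47:1648--1662, 2002.

\bibitem{SW}
M.~C. Smith and G.~W. Walker.
Performance limitations and constraints for active and passive suspensions: A mechanical multi-port approach.
\emph{Vehicle System Dynamics}, 33:137--168, 2000.

\bibitem{TT}
J.~Tamba\v{c}a and N.~Truhar.
Optimal placement and tuning of pointwise dampers for vibrating strings via a Lyapunov framework.
arXiv:2606.17748, 2026.

\bibitem{UGT}
M.~Ugrica Vukojevi\'c, P.~Goyal, and Z.~Tomljanovi\'c.
A scalable framework for simultaneously optimizing damper positions and viscosities.
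arXiv:2609.01398, 2026.

\bibitem{Ves}
K.~Veseli\'c.
\emph{Damped Oscillations of Linear Systems}.
Lecture Notes in Mathematics 2023. Springer, 2011.

\bibitem{WMD}
Y.-S. Wang, N.~Matni, and J.~C. Doyle.
A system-level approach to controller synthesis.
\emph{IEEE Trans. Automat. Control}, 64:4079--4093, 2019.

\bibitem{ZD}
K.~Zhou and J.~C. Doyle.
\emph{Essentials of Robust Control}.
Prentice Hall, 1998.

\end{thebibliography}

\end{document}
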